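\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the optimal rate of convergence in uncertainty propagation with an unknown input density}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We estimate the density $g$ of the outcome $Y=m(X)$ of a technical system when the density $f$ of the $d$-dimensional input is unknown. The error bound of Kersting and Kohler (2020) for this problem contains the $L_1$ error of an estimate of $f$, so for nonparametric inputs it suffers from the curse of dimensionality. We replace this term by a smaller one and determine the resulting minimax rate. If $m$, $g$ and $f$ have smoothness $p$, $r$ and $s>r$, the rate is $n^{-s/(2s+D)}$. The effective dimension $D$ is explicit and decreases from $\min\{d,s/r\}$ at $p=d$ to $1$ at $p=2d-1$. The model may have arbitrary critical points; for $s>2$ we need a flatness condition on $f$. The upper and lower bounds agree up to constants if $p\notin\{d,2d-1\}$, and their exponents always agree. The lower bound holds already for additive models. For a wide range of parameters the same rate is attained with an imperfect simulation model.

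\section{Introduction}\label{se1}

An experiment with a technical system turns an $\R^d$-valued random input $X$ into a real outcome $Y$. We want to estimate the density $g$ of $Y$ with small $L_1$ error, because this error controls the estimated probabilities of all events at once. Since experiments are expensive, a computer model of the system is used as well. Following Kersting and Kohler (2020) we consider two data models.
\begin{itemize}
\item[(i)] The simulation model $m$ is perfect, i.e., $Y=m(X)$, and independent copies of $X$ are observed.
\item[(ii)] We have $Y=m^*(X)$ for an unknown function $m^*$, the simulation model only approximates $m^*$, and independent copies of $(X,Y)$ are observed.
\end{itemize}
In both models the density $f$ of $X$ is unknown.

Kersting and Kohler draw $N$ artificial inputs from an estimate $\hat f_n$ of $f$, pass them through a surrogate model $\hat m_n$, and apply a kernel estimate with bandwidth $b$. If $g$ is $(r,C)$-smooth with $r\le1$ and $S_n$ is compact, their Theorem~1 bounds the expected $L_1$ error by a constant times
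\begin{equation}\label{eq:KK}
\int_{S_n^c}g+\sqrt{\frac{\lambda(S_n)}{Nb}}+\lambda(S_n)b^r
+\EXP\int|\hat f_n-f|+\frac1b\sqrt{\EXP|\hat m_n(X)-Y|^2}.
\end{equation}
The fourth term is the price of the unknown input distribution, and it reappears in their theorems for both data models. For normal inputs it has order $n^{-1/2}$. If $f$ is only known to be $(s,C)$-smooth, its worst-case order is at least $n^{-s/(2s+d)}$. This is often worse than the rate $n^{-r/(2r+1)}$ obtained from the $n$ outputs alone. So \eqref{eq:KK} leaves open what a simulation model is worth when the input distribution is nonparametric.

We answer this question for $d\ge2$. Theorem~\ref{t1} gives a new estimate which satisfies \eqref{eq:KK} for every $r>0$, with the fourth term replaced by a smaller one that measures only the part of $\hat f_n-f$ visible in the output. Theorem~\ref{t2} evaluates this term for a $(p,C)$-smooth model $m$. Set $\bar p=\max\{p,d\}$, $\bar s=\max\{r,s\}$ and
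\begin{equation}\label{eq:rate}
\vartheta=\min\Big\{1,\frac{\bar s-r}{r(\bar p-1)+\bar p-d}\Big\},\quad
D=1+\vartheta\,(2d-1-\bar p)_+,\quad
\rho_n=n^{-\frac{\bar s}{2\bar s+D}}.
\end{equation}
Then $n^{-s/(2s+d)}$ can be replaced by $\rho_n$, and Theorem~\ref{t3} shows that no estimate does better. For $s>r$ we have
\[
D=\begin{cases}
\min\{d,s/r\} & \text{if } p\le d,\\
2d-p & \text{if } d<p<2d-1 \text{ and } s\ge rp+p-d,\\[1mm]
1+\dfrac{(2d-1-p)(s-r)}{r(p-1)+p-d} & \text{if } d<p<2d-1 \text{ and } s<rp+p-d,\\[2mm]
1 & \text{if } p\ge 2d-1.
\end{cases}
\]
If $p\le d$ or $s\le r$, then
\begin{equation}\label{eq:old}
\rho_n=\min\{n^{-r/(2r+1)},\,n^{-s/(2s+d)}\}.
\end{equation}
In every other case $\rho_n$ is smaller than both of these rates by a power of $n$. For example, let $d=5$, $r=1$ and $s=2$. Then \eqref{eq:KK} gives $n^{-2/9}$ and the outputs alone give $n^{-1/3}$, whereas the optimal rate is $n^{-4/11}$ for $p=6$ and $n^{-2/5}$ for $p>9$. Theorem~\ref{t4} carries the improvement over to imperfect simulation models.

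\subsection{Discussion of related results}

Density estimates built on surrogate models were analyzed by Devroye, Felber and Kohler (2013), Bott, Felber and Kohler (2015) and, for imperfect models, Kohler and Krzy\.zak (2021). These papers use a large additional sample from the true input distribution. Ditkowski, Fibich and Sagiv (2020) obtain rates for spline surrogates when the input distribution is known and the gradient of the model stays away from zero. Frees (1994) and Gin\'e and Mason (2007) show that the density of a known function of several independent observations can often be estimated at rate $n^{-1/2}$. This rests on independence, which we do not assume for the components of $X$. The closest work is Kersting and Kohler (2020). We know of no published minimax result for their problem with a nonparametric input density.

Several of our tools are borrowed. Undersmoothing a density estimate before plugging it into a functional is a classical device, cf.\ Goldstein and Messer (1992). Our choice of the partition is related to the method of Lepski (1990), with the roles of bias and stochastic error exchanged. The upper bound uses the quantitative Sard theorem of Yomdin (1983). The lower bound builds on the examples of Whitney (1935) and Grinberg (1985), in which the critical values fill an interval. The idea of obtaining this interval as a sum of Cantor sets is taken from the latter. The additional difficulty here is that both $f$ and $g$ must be smooth. Condition \eqref{eq:flat} below is a flatness condition of the kind used by Ray and Schmidt-Hieber (2016). That noiseless data give faster regression rates is known, cf.\ Kohler and Krzy\.zak (2013), and Lemma~\ref{l5} is the standard argument of Blumer et al.\ (1987).

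\subsection{Notation}

We write $\lambda$ for Lebesgue measure, $\|x\|$ and $\|x\|_\infty$ for the Euclidean and the maximum norm of $x=(x^{(1)},\dots,x^{(d)})$, and $\|\cdot\|_1$ for the $L_1$ norm. Integrable functions are identified with signed measures. For a signed measure $\mu$, $|\mu|$ is its variation and $\phi_\#\mu$ is its image under a map $\phi$. Cubes are parallel to the axes.

Let $p=q+\beta$ with $q\in\N_0$ and $0<\beta\le1$. A function is \emph{$(p,C)$-smooth} if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $\beta$ and constant $C$. It belongs to $\cC^p(C)$ if, in addition, all its partial derivatives of orders $0,\dots,q$ are bounded by $C$ in absolute value. A $(p,C)$-smooth density is bounded by a constant depending only on $p$, $C$ and the dimension, since it differs by at most such a constant from its convolution with a fixed bounded kernel of high order.

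Throughout, $d\ge2$, $n\ge2$ and $C\ge1$. We write $A\lesssim B$ if $A\le cB$ with a constant $c$ depending only on $d,d^*,p,r,s,C$, the kernel $K$ and the bound $c_W$ introduced below. We write $A\asymp B$ if $A\lesssim B\lesssim A$. All estimates are assumed to be chosen measurably.

\subsection{Outline}

Section~\ref{se2} contains the estimate and the general bound. Perfect and imperfect simulation models are treated in Sections~\ref{se3} and~\ref{se4}. All proofs are in Section~\ref{se5}.

\section{A general error bound}\label{se2}

Let $\hat f_n$ and $\hat m_n$ be estimates computed from data $\cD_n$. The integrable function $\hat f_n$ may take negative values, so we generate weighted inputs. Given $\cD_n$, let $(\bar X_1,W_1),\dots,(\bar X_N,W_N)$ be independent and identically distributed with
\begin{equation}\label{eq:W}
|W_1|\le c_W\quad\text{and}\quad \EXP\{W_1\phi(\bar X_1)\mid\cD_n\}=\int\phi\,\hat f_n
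\end{equation}
for all bounded measurable $\phi$. If $\hat f_n$ is a density, one may sample from it and set $W_i=1$. Define
\[
\hat\mu=\frac1N\sum_{i=1}^NW_i\,\delta_{\hat m_n(\bar X_i)}.
\]

We smooth $\hat\mu$ at a resolution which varies with the location. Let $S_n$ be a compact interval of length at least one. Let $\xi$ be uniform on $[0,1]$ and independent of everything else. A \emph{cell} is an interval $\xi+[i2^{-j},(i+1)2^{-j})$ with $i\in\mathbb Z$ and $j\in\N_0$. Let $S$ be the union of the cells of length one which meet $S_n$. A \emph{partition} always means a finite partition of $S$ into cells.

Let $\mathcal P$ be the space of polynomials of degree less than $r$. For a cell $I$ and a signed measure $\mu$, let $\Pi_I\mu$ be the function which vanishes outside $I$, agrees on $I$ with an element of $\mathcal P$, and satisfies $\int_Iu\,\Pi_I\mu=\int_Iu\,d\mu$ for all $u\in\mathcal P$. If $I'$ and $I''$ are the halves of $I$, set
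\[
\Delta_I\mu=\Pi_{I'}\mu+\Pi_{I''}\mu-\Pi_I\mu .
\]
Let $c_0=(1+\lceil r\rceil^2)C$. Starting with the cells of length one in $S$, we bisect a cell $I$ whenever
\begin{equation}\label{eq:rule}
\lambda(I)>1/N\quad\text{and}\quad\|\Delta_I\hat\mu\|_1\le3c_0\lambda(I)^{r+1},
\end{equation}
and then treat its halves in the same way. Thus we refine as long as the resulting change is compatible with the smoothness of $g$. The cells at which we stop are called \emph{leaves}, and our estimate is
\begin{equation}\label{eq:est}
\hat g_N=\sum_{I\text{ leaf}}\Pi_I\hat\mu .
\end{equation}
Its error will be expressed through
\begin{align*}
[\mu]_I&=\sup\Big\{\Big|\int_Iu\,d\mu\Big|: u\in\mathcal P,\ \sup_I|u|\le1\Big\},\\
\cE(\mu)&=\inf_{\cI}\sum_{I\in\cI}\big([\mu]_I+\lambda(I)^{r+1}\big),
\end{align*}
where the infimum is over all partitions.

\begin{theorem}\label{t1}
Let $(X,Y)$ be independent of $\cD_n$. Assume that $X$ has a density $f$ and that $Y$ has an $(r,C)$-smooth density $g$ for some $r>0$. Define $\hat g_N$ by \eqref{eq:W}--\eqref{eq:est}. Then for every $b\in[1/N,1]$
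\begin{align*}
\EXP\int|\hat g_N-g|\lesssim{}&\int_{S_n^c}g+\sqrt{\frac{\lambda(S_n)}{Nb}}+\lambda(S_n)b^r\\
&+\EXP\,\cE\big((\hat m_n)_\#(\hat f_n-f)\big)+\EXP\min\Big\{1,\frac{|\hat m_n(X)-Y|}{b}\Big\}.
\end{align*}
\end{theorem}

\begin{remark}
By Lemma~\ref{l2} below, $\cE((\hat m_n)_\#(\hat f_n-f))\le\int|\hat f_n-f|$. So the right-hand side is never larger than \eqref{eq:KK}. The estimate uses $r$ and $C$ but not $b$, so the accuracy of the surrogate need not be known. If a proper density is wanted, the positive part of $\hat g_N$ can be normalized, which at most doubles the error.
\end{remark}

\section{Optimal rates in the case of perfect simulation models}\label{se3}

We now observe independent copies $X_1,\dots,X_n$ of $X$ and make the following assumptions, in which $p,r,s>0$ are arbitrary.
\begin{itemize}
\item[(A1)] $X$ has an $(s,C)$-smooth density $f$ with
\begin{equation}\label{eq:flat}
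f(z)\le C\,(f(x)+\|z-x\|^s)\qquad(x,z\in\R^d).
\end{equation}
\item[(A2)] $Y$ has an $(r,C)$-smooth density $g$.
\item[(A3)] $Y=m(X)$ for some $m\in\cC^p(C)$.
\end{itemize}
For $s\le2$, condition \eqref{eq:flat} follows from the smoothness of $f$ after enlarging $C$, because
\[
f(x+v)\le f(x+v)+f(x-v)\le2f(x)+c\|v\|^s.
\]
For $s>2$ it is a restriction. It holds if $f^{1/s}$ is Lipschitz continuous, and it is preserved under mixing. So it holds, e.g., for finite mixtures of normal densities.

Let $K$ be bounded and supported in $[-1,1]^d$, with $\int K=1$ and $\int x^\alpha K(x)\,dx=0$ for all multi-indices with $1\le|\alpha|<s$. With $K_h=h^{-d}K(\cdot/h)$ define
\begin{equation}\label{eq:kde}
\hat f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad h_n=\rho_n^{1/s}.
\end{equation}
To satisfy \eqref{eq:W}, choose an index $i$ uniformly from $\{1,\dots,n\}$ and $Z$ uniformly from $[-1,1]^d$, and set $\bar X_1=X_i+h_nZ$ and $W_1=2^dK(Z)$.

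\begin{theorem}\label{t2}
Assume (A1)--(A3). Let $\hat m_n$ be any surrogate model which is independent of $(X,X_1,\dots,X_n)$. Define $\hat f_n$ by \eqref{eq:kde} and $\hat g_N$ by \eqref{eq:est} with $S_n=[-C,C]$. Then for all $a\ge1$ and $b\in[1/N,1]$
\[
\EXP\int|\hat g_N-g|\lesssim a^d\rho_n+\PROB\{\|X\|_\infty>a\}+\frac1{\sqrt{Nb}}+b^r
+\EXP\min\Big\{1,\frac{|\hat m_n(X)-Y|}{b}\Big\}.
\]
If $p=2d-1$, the first term has to be multiplied by $\log n$.
\end{theorem}

\begin{remark}
The last three terms can be made negligible by computation alone. The error is then of order $\rho_n$ for bounded inputs, and of this order up to a logarithmic factor for inputs with exponential tails. The surrogate need not be smooth, and the neural networks of Kersting and Kohler (2020) are admissible. Since $nh_n^d$ may tend to zero, $\hat f_n$ need not even be consistent.
\end{remark}

For a given model $m$, let $\mathcal F(m)$ be the set of all densities $f$ supported in $[0,1]^d$ for which (A1) and (A2) hold with $Y=m(X)$. Set
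\[
R_n(m)=\inf_{\hat g}\sup_{f\in\mathcal F(m)}\EXP\int|\hat g-g|,
\]
with $R_n(m)=0$ if $\mathcal F(m)$ is empty. The infimum is over all, possibly randomized, estimates which use $X_1,\dots,X_n$ and complete knowledge of $m$.

\begin{theorem}\label{t3}
Let $p\ne d$, and let $C$ be sufficiently large, depending on $d,p,r,s$. Then for every $n$ there is an additive function $m(x)=\sum_{j=1}^dm_j(x^{(j)})$ in $\cC^p(C)$ with $R_n(m)\gtrsim\rho_n$.
\end{theorem}

\begin{corollary}\label{c1}
Let $R_n=\sup_{m\in\cC^p(C)}R_n(m)$, and let $C$ be sufficiently large.
\begin{itemize}
\item[a)] If $p\notin\{d,2d-1\}$, then $R_n\asymp\rho_n$.
\item[b)] If $p=2d-1$, then $\rho_n\lesssim R_n\lesssim\rho_n\log n$.
\item[c)] If $p=d$, then $R_n\lesssim\rho_n$. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that $R_n\ge c_\varepsilon n^{-\varepsilon}\rho_n$ whenever $C\ge C_\varepsilon$.
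\end{itemize}
\end{corollary}

\begin{remark}
Kersting and Kohler (2020) assume that $m$ satisfies a generalized hierarchical interaction model of some order $d^*$. Additive functions satisfy such a model of order one and level one. So in the worst case this structure does not reduce the cost of the unknown input distribution, although it does reduce the cost of the surrogate.
\end{remark}

\section{Optimal rates in the case of imperfect simulation models}\label{se4}

Now $Y=m^*(X)$, and we can evaluate a simulation model $m_{sim,n}$. To simplify the notation we assume that $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ are observed. We replace (A3) by the following assumption.
\begin{itemize}
\item[(A3$^*$)] There are a known number $\alpha_n\in[0,1]$ and a known class $\cH\subseteq\cC^p(C)$ such that $m^*=m_{sim,n}+\alpha_nm^\epsilon$ with $m_{sim,n},m^\epsilon\in\cH$. For some $d^*\in\{1,\dots,d\}$, all $a\ge1$ and all $u>0$, the class $\cH$ can be covered by at most $\exp(Ca^du^{-d^*/p})$ balls of radius $u$ in the supremum norm on $[-a,a]^d$.
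\end{itemize}
For a suitable $C$, one may take for $\cH$ the hierarchical interaction models of order $d^*$ and smoothness $p$ used by Kersting and Kohler (2020), with fixed bounds on the level, the number of summands, the coefficient vectors, the derivatives and the Lipschitz constants. Indeed, each such function is composed in a Lipschitz way of boundedly many smooth functions of $d^*$ variables, to which the entropy bound of Kolmogorov and Tikhomirov (1959) applies.

Let $a_n\ge1$ and $B_n=[-a_n,a_n]^d$. Let $U_1,\dots,U_{L_n}$ be independent, uniform on $B_n$ and independent of the observations. Choose $\hat m_{L_n},\hat m_n^\epsilon\in\cH$ with
\begin{align*}
\hat m_{L_n}(U_i)&=m_{sim,n}(U_i)&&(i=1,\dots,L_n),\\
\alpha_n\hat m_n^\epsilon(X_i)&=Y_i-m_{sim,n}(X_i)&&(i=n+1,\dots,2n),
\end{align*}
each as a function of the data in its own line. Such functions exist by (A3$^*$), and $L_n+n$ runs of the simulation are needed. The improved surrogate is $\hat m_n=\hat m_{L_n}+\alpha_n\hat m_n^\epsilon$. Define $\hat g_N$ as in Theorem~\ref{t2} from $X_1,\dots,X_n$ and this surrogate, with $2C$ in place of $C$.

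\begin{theorem}\label{t4}
Assume (A1), (A2) and (A3$^*$), and let $N\ge\rho_n^{-2-1/r}$. Set
\[
\kappa=\min\{1,d^*/p\},\qquad\tau_n=\big(\alpha_nn^{-p/d^*}+L_n^{-p/d^*}\big)^{\frac{r\kappa}{r+\kappa}}.
\]
Then
\[
\EXP\int|\hat g_N-g|\lesssim a_n^{2d}(\rho_n+\tau_n)+\PROB\{X\notin B_n\}.
\]
If $p\in\{d^*,2d-1\}$, the first term has to be multiplied by $\log n$.
\end{theorem}

\begin{corollary}\label{c2}
Assume in addition that $X\in[0,1]^d$, $a_n=1$, $L_n\ge n$, $p>d^*$, $rp\ge d^*$ and $p\notin\{d,2d-1\}$. Then for every $\alpha_n\in[0,1]$
\[
\EXP\int|\hat g_N-g|\lesssim\rho_n.
\]
If $C$ is sufficiently large and $\cH$ contains the zero function and the additive functions of Theorem~\ref{t3}, this rate is minimax optimal.
\end{corollary}

\begin{remark}
For $r\le1$ and large $L_n$, Theorem~3 of Kersting and Kohler (2020) gives for $(s,C)$-smooth inputs at best the rate
\[
n^{-s/(2s+d)}+\big(\alpha_nn^{-p/(2p+d^*)}\big)^{r/(r+1)}.
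\]
Theorem~\ref{t4} improves both terms, since for large $L_n$ the weighted inequality of arithmetic and geometric means gives $\tau_n\lesssim(\alpha_nn^{-\min\{1,p/d^*\}})^{r/(r+1)}+1/n$. We do not claim optimality when $\tau_n$ dominates $\rho_n$. The case $\alpha_n=0$ is the first data model with a limited simulation budget.
\end{remark}

\section{Proofs}\label{se5}

\subsection{Proof of Theorem \ref{t1}}

Let $e_{j,I}$, $0\le j<\lceil r\rceil$, be the Legendre polynomials on $I$, normalized so that $\sup_I|e_{j,I}|=1$ and $\int_Ie_{j,I}^2=\lambda(I)/(2j+1)$. Expansion in this basis gives
\begin{equation}\label{eq:leg}
\|\Pi_I\mu\|_1\le\lceil r\rceil^2[\mu]_I\quad\text{and}\quad[\mu]_I\lesssim\sum_j\Big|\int_Ie_{j,I}\,d\mu\Big|.
\end{equation}
Clearly $[\cdot]_I$ is a seminorm, $[\mu]_I\le|\mu|(I)$, and
\begin{equation}\label{eq:sub}
[\mu]_J\le\sum_i[\mu]_{I_i}\quad\text{if $J$ is a finite disjoint union of cells $I_i$.}
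\end{equation}
On $I$, the density $g$ differs from a Taylor polynomial in $\mathcal P$ by at most $C\lambda(I)^r$. Since $\Pi_I$ reproduces $\mathcal P$, we get
\begin{equation}\label{eq:bias}
\int_I|g-\Pi_Ig|\le c_0\lambda(I)^{r+1}\quad\text{and}\quad\|\Delta_Ig\|_1\le2c_0\lambda(I)^{r+1}.
\end{equation}

\begin{lemma}\label{l1}
We have $\int_S|\hat g_N-g|\lesssim\cE(\hat\mu-g)+\lambda(S)N^{-r}$.
\end{lemma}

\begin{proof}
Set $\nu=\hat\mu-g$ and fix a partition $\cI$. Among the leaves and the cells of $\cI$, those which are maximal under inclusion form a partition $\mathcal J$. Every $J\in\mathcal J$ is a union of leaves. Hence, on $J$, the estimate is $\Pi_J\hat\mu$ plus the sum of $\Delta_I\hat\mu$ over the bisected cells $I\subseteq J$. The sum of $\lambda(I)^{r+1}$ over all cells $I\subseteq J$ is $\lambda(J)^{r+1}/(1-2^{-r})$. So \eqref{eq:rule}, \eqref{eq:leg} and \eqref{eq:bias} give
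\[
\int_J|\hat g_N-g|\lesssim[\nu]_J+\lambda(J)^{r+1}.
\]
By \eqref{eq:sub}, $\sum_{J\in\mathcal J}[\nu]_J\le\sum_{I\in\cI}[\nu]_I$. It remains to bound $\lambda(J)^{r+1}$ for $J\in\mathcal J\setminus\cI$. Such a $J$ is a leaf, and both of its halves are unions of cells of $\cI$. If $\lambda(J)\le1/N$, then $\lambda(J)^{r+1}\le\lambda(J)N^{-r}$. Otherwise $\|\Delta_J\hat\mu\|_1>3c_0\lambda(J)^{r+1}$, and \eqref{eq:leg}--\eqref{eq:bias} yield
\[
c_0\lambda(J)^{r+1}\le\|\Delta_J\nu\|_1\lesssim\sum_{I\in\cI,\,I\subseteq J}[\nu]_I.
\]
Sum over $J$ and take the infimum over $\cI$.
\end{proof}

\begin{lemma}\label{l2}
a) For finite signed measures, $\cE(\mu)\le|\mu|(S)$ and $\cE(\mu+\nu)\le\cE(\mu)+\cE(\nu)$.

b) Let $\Lambda$ be a fixed finite signed measure on some space, let $\phi,\psi$ be fixed measurable real functions on it, and let $0<b\le1$. Then, with the expectation taken over $\xi$,
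\[
\EXP\,\cE(\phi_\#\Lambda-\psi_\#\Lambda)\lesssim\lambda(S_n)b^r+\int\min\{1,|\phi-\psi|/b\}\,d|\Lambda|.
\]
\end{lemma}

\begin{proof}
a) For the first claim use partitions whose mesh tends to zero. For the second, take partitions $\cI_1$ and $\cI_2$. The maximal cells of $\cI_1\cup\cI_2$ form a partition which is coarser than both, and each of its cells belongs to one of them. Now apply \eqref{eq:sub}.

b) Use the partition into cells of equal length $b'\in(b/2,b]$. The sum $\sum_I[\delta_y-\delta_{y'}]_I$ is at most $2$. If $y$ and $y'$ lie in the same cell of length $b'$, the sum is $\lesssim|y-y'|/b$, because $\sup_I|u'|\lesssim\sup_I|u|/\lambda(I)$ for $u\in\mathcal P$. They lie in different cells with probability at most $|y-y'|/b'$. So the expected sum is $\lesssim\min\{1,|y-y'|/b\}$. Integrate with respect to $|\Lambda|$ and use $\lambda(S)\le3\lambda(S_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
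Outside $S$ the estimate vanishes, and $N^{-r}\le b^r$. By Lemmas~\ref{l1} and~\ref{l2}~a) it suffices to bound the expectation of $\cE$ for each term in
\[
\hat\mu-g=\big(\hat\mu-(\hat m_n)_\#\hat f_n\big)+(\hat m_n)_\#(\hat f_n-f)+\big((\hat m_n)_\#f-g\big).
\]
The second term appears in the assertion. For the third, apply Lemma~\ref{l2}~b) conditionally on $\cD_n$, with $\Lambda$ the distribution of $(X,Y)$. For the first, \eqref{eq:W} and \eqref{eq:leg} give
\[
\EXP\big\{[\hat\mu-(\hat m_n)_\#\hat f_n]_I\mid\cD_n,\xi\big\}\lesssim\sqrt{\PROB\{\hat m_n(\bar X_1)\in I\mid\cD_n,\xi\}/N}.
\]
Summing over the cells of length $b'\in(b/2,b]$ and using the Cauchy--Schwarz inequality, we see that this term contributes $\lesssim\sqrt{\lambda(S_n)/(Nb)}+\lambda(S_n)b^r$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Smoothing the input on the scale $h$ smooths the output on the scale $h\|\nabla m\|$. So we have to control the values which $m$ takes where its gradient is small. We use the following theorem of Yomdin (1983); see also Yomdin and Comte (2004).

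\begin{quote}\itshape
For all $d,q\in\N$ there is a number $c(d,q)$ such that, for every polynomial $P$ on $\R^d$ of degree at most $q$, every ball $B$ of radius $\ell$ and every $\gamma>0$, the set $\{P(z):z\in B,\ \|\nabla P(z)\|\le\gamma\}$ can be covered by $c(d,q)$ intervals of length $\gamma\ell$.
\end{quote}

Let $p=q+\beta>1$ and $m\in\cC^p(C)$. There is a constant $c_1>0$ such that, on every cube $R$ of side at most $2\ell$, the Taylor polynomial $P_R$ of degree $q$ at the center satisfies
\[
|m-P_R|\le c_1\ell^p\quad\text{and}\quad\|\nabla m-\nabla P_R\|_\infty\le c_1\ell^{p-1}.
\]
For a fixed cube $Q$ of side one and $0<\ell\le1$ set
\[
V_\ell=\{m(z):z\in Q,\ \|\nabla m(z)\|_\infty\le3c_1\ell^{p-1}\}.
\]

\begin{lemma}\label{l3}
a) The set of points within distance $\ell^p$ of $V_\ell$ has measure $\lesssim\ell^{p-d}$.

b) If $I$ is an interval disjoint from $V_\ell$ and $R$ is a cube of side $2h\le2\ell$, then
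\[
\lambda(R\cap Q\cap m^{-1}(I))\lesssim h^{d-1}\lambda(I)/\ell^{p-1}.
\]
\end{lemma}

\begin{proof}
a) This is Yomdin's argument. Cover $Q$ by $\lesssim\ell^{-d}$ cubes $R$ of side $\ell$. At the points of $R$ which enter the definition of $V_\ell$ we have $\|\nabla P_R\|\lesssim\ell^{p-1}$. So the values of $P_R$ at these points, and hence those of $m$, are covered by $\lesssim1$ intervals of length $\ell^p$.

b) Every point of the set belongs to one of the sets
\[
R_j=\{z\in R:|\partial_jP_R(z)|>2c_1\ell^{p-1}\},\qquad j=1,\dots,d.
\]
A line parallel to the $j$-th axis meets $R_j$ in at most $2q$ intervals. On each of them $\partial_jm$ has constant sign and $|\partial_jm|>c_1\ell^{p-1}$. So the part of such an interval which is mapped into $I$ has length at most $\lambda(I)/(c_1\ell^{p-1})$. Apply Fubini's theorem.
\end{proof}

\begin{lemma}\label{l4}
Under the assumptions of Theorem~\ref{t2}, every cube $Q$ of side one satisfies
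\[
\EXP\,\cE\big(m_\#((\hat f_n-f)\1_Q)\big)\lesssim\rho_n,
\]
with an additional factor $\log n$ if $p=2d-1$.
\end{lemma}

\begin{proof}
We condition on $\xi$ and write $h=h_n$, so that $h^s=\rho_n$. Taylor's formula and \eqref{eq:flat} give
\begin{equation}\label{eq:fbar}
|\EXP\hat f_n-f|\lesssim h^s\quad\text{and}\quad\EXP|\hat f_n|\le\bar f:=|K_h|*f\lesssim f+h^s.
\end{equation}
Let $A=\{z\in Q:f(z)>h^s\}$. Then $\bar f\lesssim h^s$ on $Q\setminus A$ and $\bar f\lesssim f$ on $A$. By Lemma~\ref{l2}~a) it therefore suffices to bound $\EXP\,\cE(\nu)$ for
\[
\nu=m_\#\big((\hat f_n-\EXP\hat f_n)\1_A\big).
\]

\emph{Step 1: three variance bounds.} Since $g$ is bounded, every Borel set $T$ satisfies
\begin{equation}\label{eq:mass}
\int_{A\cap m^{-1}(T)}\bar f\lesssim\PROB\{Y\in T\}\lesssim\lambda(T).
\end{equation}
The variance of $\hat f_n(z)$ is $\lesssim\bar f(z)/(nh^d)$. By the Cauchy--Schwarz inequality and $\lambda(A)\le1$,
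\begin{equation}\label{eq:v1}
\EXP|\nu|(T)\lesssim\sqrt{\lambda(T)/(nh^d)}.
\end{equation}
For a cell $I$ set $\pi_I(x)=\int_{A\cap m^{-1}(I)}|K_h(z-x)|\,dz$. Each integral $\int_Ie_{j,I}\,d\nu$ is a centered average of independent variables which are bounded in absolute value by $\pi_I(X_i)$. Also $\EXP\pi_I(X)\lesssim\lambda(I)$ by \eqref{eq:mass}. So \eqref{eq:leg} gives
\[
\EXP[\nu]_I\lesssim\sqrt{\EXP\{\pi_I(X)^2\}/n}\lesssim\sqrt{\lambda(I)\sup\nolimits_x\pi_I(x)/n}.
\]
We always have $\pi_I\lesssim1$. If $h\le\ell\le1$ and $I\cap V_\ell=\emptyset$, Lemma~\ref{l3}~b) gives $\pi_I\lesssim\lambda(I)/(h\ell^{p-1})$. Hence
\begin{align}
\EXP[\nu]_I&\lesssim\sqrt{\lambda(I)/n}&&\text{for every cell $I$,}\label{eq:v2}\\
\EXP[\nu]_I&\lesssim\lambda(I)\,(nh\ell^{p-1})^{-1/2}&&\text{if $p>1$, $h\le\ell\le1$ and $I\cap V_\ell=\emptyset$.}\label{eq:v3}
\end{align}

\emph{Step 2: the case $p\le d$ or $s\le r$.} Here \eqref{eq:old} holds. If $\rho_n=n^{-r/(2r+1)}$, use \eqref{eq:v2} with cells of equal length $\asymp n^{-1/(2r+1)}$. If $\rho_n=n^{-s/(2s+d)}$, use $\cE(\nu)\le|\nu|(S)$ and \eqref{eq:v1}.

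\emph{Step 3: the case $p>d$ and $s>r$.} Now $\rho_n=(nh^D)^{-1/2}$. Set $\ell_j=2^jh^\vartheta\ge h$ for $j=0,\dots,j^*$, where $j^*$ is the largest index with $\ell_j\le1$, and
\[
v_j=\ell_j^{p-d}(nh\ell_j^{p-1})^{-1/2}=(nh\ell_j^{2d-1-p})^{-1/2}.
\]
Choose powers of two $t$ and $t'$ with
\[
h\ell_0^{p-1}/2<t\le h\ell_0^{p-1}\quad\text{and}\quad t'\le\min\{t,\rho_n^{1/r}\}.
\]
Let $T$ be the union of the cells of length $t$ in $S$ which meet $V_{\ell_0}$. Since $t\le\ell_0^p$, Lemma~\ref{l3}~a) gives $\lambda(T)\lesssim\ell_0^{p-d}$. We divide $S\setminus T$ into cells of length $t'$. We divide $T$ into cells of length $t$ if $\vartheta<1$, and into cells of length $t'$ if $\vartheta=1$. The cells of length $t'$ contribute $\lesssim\rho_n$ to $\sum_I\lambda(I)^{r+1}$.

If $\vartheta<1$, the definition of $\vartheta$ and \eqref{eq:v2} give
\begin{align*}
\sum_{I\subseteq T}\lambda(I)^{r+1}&\lesssim\ell_0^{p-d}t^r\le h^{r+\vartheta(r(p-1)+p-d)}=h^s,\\
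\sum_{I\subseteq T}\EXP[\nu]_I&\lesssim\ell_0^{p-d}(nt)^{-1/2}\lesssim v_0.
\end{align*}
If $\vartheta=1$, then $\ell_0=h$, and \eqref{eq:v1} gives $\sum_{I\subseteq T}\EXP[\nu]_I\lesssim(nh^{2d-p})^{-1/2}=v_0$.

To every cell $I\subseteq S\setminus T$ of the partition assign the largest $j\le j^*$ with $I\cap V_{\ell_j}=\emptyset$. The cells with index $j$ have total length $\lesssim\ell_j^{p-d}$. For $j<j^*$ this follows from Lemma~\ref{l3}~a), since these cells meet $V_{\ell_{j+1}}$. For $j=j^*$ it follows from $\ell_{j^*}>1/2$. By \eqref{eq:v3}, these cells contribute $\lesssim v_j$ to $\sum_I\EXP[\nu]_I$. Altogether
\[
\EXP\,\cE(\nu)\lesssim\rho_n+\sum_{j=0}^{j^*}v_j .
\]
The sum is geometric. For $p<2d-1$ it is $\lesssim v_0=\rho_n$. For $p>2d-1$ it is $\lesssim v_{j^*}\le(nh)^{-1/2}=\rho_n$. For $p=2d-1$ it consists of $\lesssim\log n$ terms equal to $\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
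We apply Theorem~\ref{t1}, whose first term vanishes. Let $B=[-\lceil a\rceil-1,\lceil a\rceil+1]^d$ and $\Lambda=(\hat f_n-f)\1_B$. Divide $B$ into $\lesssim a^d$ cubes $Q$ of side one. By Lemma~\ref{l2}~a),
\begin{align*}
\cE\big((\hat m_n)_\#(\hat f_n-f)\big)\le{}&\int_{B^c}|\hat f_n-f|+\sum_Q\cE\big(m_\#((\hat f_n-f)\1_Q)\big)\\
&+\cE\big((\hat m_n)_\#\Lambda-m_\#\Lambda\big).
\end{align*}
Since $h_n\le1$, the first term has expectation $\lesssim\PROB\{\|X\|_\infty>a\}$. The second is bounded by Lemma~\ref{l4}. By Lemma~\ref{l2}~b), the independence of $\hat m_n$ and $\hat f_n$, and \eqref{eq:fbar}, the expectation of the third is
\[
\lesssim b^r+\int_B\EXP\min\Big\{1,\frac{|\hat m_n-m|}b\Big\}(f+\rho_n)
\lesssim b^r+\EXP\min\Big\{1,\frac{|\hat m_n(X)-Y|}b\Big\}+a^d\rho_n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

In this proof the constants depend only on $d,p,r,s$, and all derivatives have order at most $p+r+s+4$. We may assume $p>1$, since for $p\le1$ the case $p=3/2$ gives a smaller class, up to the value of $C$, with the same $\rho_n$. For the same reason we may assume $s\ge r$. It suffices to construct nonnegative functions with a fixed integral and with support in a fixed cube. Normalization and a fixed translation and dilation then change only the constants.

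Set $h=n^{-1/(2s+D)}$. If $\bar p<2d-1$, choose $k^*\in\N_0$ such that $\ell=2^{-k^*}\in[h^\vartheta,2h^\vartheta)$. Otherwise set $k^*=0$ and $\ell=1$. Let $w=\ell^{\bar p-d}\le1$. By \eqref{eq:rate},
\begin{equation}\label{eq:par}
h\le\ell,\qquad h^s\le w\,(h\ell^{\bar p-1})^r\le w,\qquad h^{2s+1}\ell^{2d-1-\bar p}\lesssim1/n.
\end{equation}
We first construct a model which maps $\ell^{-d}$ regions of diameter about $\ell$ onto disjoint intervals. We then make its output density smooth, and finally perturb the input density on these regions.

\medskip\noindent\emph{Step 1: the model.}
Set $t_k=2^{-dk}$, $t=t_{k^*}=\ell^d$ and
\[
Z_j=\Big\{2^{j-1}\sum_{k=1}^{k^*}a_kt_k:a_k\in\{0,1\}\Big\}\qquad(j=1,\dots,d).
\]
By binary expansion, summation maps $Z_1\times\dots\times Z_d$ bijectively onto $\{0,t,\dots,1-t\}$. Let $\nu_j$ be the convolution of the uniform distributions on $Z_j$ and on $[0,t]$. For $0\le k\le k^*$, its support is covered by $2^k$ intervals $[it_k,(i+1)t_k]\subseteq[0,1]$, each of mass $2^{-k}$.

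Let $\eta=\min\{1/2,|p-d|/p\}>0$. Let $\omega_0,\dots,\omega_{k^*}$ be proportional to $2^{-\eta\min\{k,k^*-k\}}$ with sum one, and set $\gamma_k=2^{-k}\omega_k$. The normalizing factor is $\asymp1$, so
\begin{equation}\label{eq:gam}
\gamma_0\asymp1,\qquad\gamma_{k^*}\asymp\ell,\qquad2^{-3/2}\le\gamma_{k+1}/\gamma_k\le1,\qquad wt_k\lesssim\gamma_k^p.
\end{equation}
The last bound holds because $t_k\gamma_k^{-p}\lesssim2^{k(p-d)+|p-d|\min\{k,k^*-k\}}\le1/w$.

Fix a $C^\infty$ density $\chi$ which is supported in $[-3,3]$ and positive on $[-2,2]$. Let $\chi_k=\chi(\cdot/t_k)/t_k$ and
\[
F_j(y)=y+\sum_{k=0}^{k^*}\omega_k\int_{-\infty}^y\nu_j*\chi_k,\qquad u_j=F_j^{-1}.
\]
For $y\in\R$, let $k(y)$ be the largest $k\le k^*$ with $\operatorname{dist}(y,\operatorname{supp}\nu_j)\le t_k$, and let $k(y)=0$ if there is none. Since $d\ge2$, the summands with index at least $k(y)+2$ are constant near $y$. For $l\ge1$, the $l$-th derivative of the $k$-th summand is $\lesssim\gamma_kt_k^{-l}$ in absolute value, and by \eqref{eq:gam} these bounds increase geometrically in $k$. Hence, with $k=k(y)$,
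\[
|F_j^{(l)}(y)|\lesssim\gamma_kt_k^{-l}\quad(l\ge1)\qquad\text{and}\qquad F_j'(y)\gtrsim\gamma_k/t_k.
\]
The lower bound follows from $F_j'\ge1$ if $k=0$, and from $\nu_j([y-2t_k,y+2t_k])\ge2^{-k}$ otherwise. So the function $v\mapsto F_j(y+t_kv)/\gamma_k$ has bounded derivatives at zero, and its first derivative there is bounded from below. Differentiating its inverse gives
\begin{equation}\label{eq:u}
|u_j^{(l)}(x)|\lesssim t_k\gamma_k^{-l}\qquad(l\ge1,\ k=k(u_j(x))).
\end{equation}
By \eqref{eq:gam} this yields $|wu_j^{(l)}(x)|\lesssim\gamma_k^{p-l}$. With $p=q+\beta$, the derivatives of $wu_j$ of orders $1,\dots,q$ are therefore $\lesssim1$. Moreover, $\phi=wu_j^{(q)}$ satisfies
\[
|\phi|^{1/\beta-1}|\phi'|\lesssim\gamma_k^{1-\beta}\gamma_k^{\beta-1}=1.
\]
Thus $\operatorname{sign}(\phi)|\phi|^{1/\beta}$ is Lipschitz continuous, and $\phi$ is H\"older continuous with exponent $\beta$ and constant $\lesssim1$. Also $|u_j(x)|\le|x|+1$.

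\medskip\noindent\emph{Step 2: a smooth input with a smooth output.}
Let $R$ be the smallest odd integer with $R\ge s+2$. Fix a $C^\infty$ function $\zeta_0:\R\to[0,1]$ which equals one on $[-3,5]$ and is supported in $[-4,6]$, and set $\zeta=\zeta_0^R$. Our first building block consists of
\begin{equation}\label{eq:block1}
\text{the input }\ w\prod_{j=1}^d\zeta(x^{(j)})\quad\text{and the model }\ w\sum_{j=1}^du_j(x^{(j)}).
\end{equation}
We have $F_j(y)=y$ for $y\le-3$ and $F_j(y)=y+1$ for $y\ge4$. Hence $\tilde\zeta=\zeta\circ F_j$ depends neither on $j$ nor on $n$, and
\[
(u_j)_\#\zeta=(\zeta\circ F_j)F_j'=\tilde\zeta+\sum_k\omega_k\,\nu_j*\chi_k.
\]
Let $G$ be the convolution of these $d$ functions. It is supported in $[-4d,5d]$, and the output density of \eqref{eq:block1} is $G(y/w)$. We claim that
\begin{equation}\label{eq:G}
|G^{(l)}(y)|\lesssim\operatorname{dist}(y,\{0,1\})^{-l}\qquad(l\ge0).
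\end{equation}
Multiply out the convolution. The part which contains a factor $\tilde\zeta$ has bounded derivatives and bounded support. The rest is a convex combination of functions $\nu_1*\dots*\nu_d*\chi_{k_1}*\dots*\chi_{k_d}$. By the bijection in Step~1, each of them equals $\1_{[0,1]}*\theta$, where $\theta$ is the convolution of $\chi_{k_1},\dots,\chi_{k_d}$ and of $d-1$ uniform distributions on $[0,t]$. With $k=\min_jk_j$, the density $\theta$ is supported in $[-4dt_k,4dt_k]$ and satisfies $|\theta^{(l)}|\lesssim t_k^{-l-1}$. So $\1_{[0,1]}*\theta\le1$. For $l\ge1$, its $l$-th derivative $\theta^{(l-1)}(y)-\theta^{(l-1)}(y-1)$ is $\lesssim t_k^{-l}$ in absolute value and vanishes unless $\operatorname{dist}(y,\{0,1\})\le4dt_k$. This proves \eqref{eq:G}.

Thus the output is rough only near two points, and two further blocks will cancel this roughness. A fixed smooth partition of unity which switches on $[1/3,2/3]$, applied to $G$, gives
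\[
G(y/w)=H_0(y)+H_1(y-w).
\]
Here the functions $H_v\ge0$ are smooth, supported in $[-5d,5d]$, and satisfy $|H_v^{(l)}(y)|\lesssim|y|^{-l}$. Let $G^*(y)=c_2\zeta(y/(2d))$, with a constant $c_2$ so large that $H_v\le G^*/2$ for all $n$. Define
\[
\phi_v(x)=Rx^{R-1}(G^*-H_v)(x^R)\qquad(x\in\R,\ v=0,1).
\]
The $l$-th derivative of $H_v(x^R)$ is $\lesssim|x|^{-l}$ in absolute value. So the derivatives of $\phi_v$ up to order $R-1\ge s+1$ are $\lesssim1$. For $v=0,1$ consider
\begin{equation}\label{eq:block2}
\text{the input }\ \phi_v(x^{(1)})\prod_{j=2}^d\frac{\zeta(x^{(j)})}{\int\zeta}\quad\text{and the model }\ vw+(x^{(1)})^R.
\end{equation}
The output density of this block is $(G^*-H_v)(y-vw)$.

All three inputs are supported in $[-12d,12d]^d$. Translate the blocks \eqref{eq:block2} by $30d(v+1)(1,\dots,1)$. The projections of the three cubes onto each axis are then separated. Using fixed cutoff functions in each coordinate, we obtain an additive $m\in\cC^p(c)$, $c\lesssim1$, which agrees on each cube with the corresponding model. The sum $f_0$ of the three inputs satisfies
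\[
(m_\#f_0)(y)=G^*(y)+G^*(y-w).
\]
So $\int f_0=2\int G^*$ is fixed, $m_\#f_0$ is $(r,c)$-smooth and $f_0$ is $(s,c)$-smooth, with $c\lesssim1$. Finally, $\phi_v(x)\asymp|x|^{R-1}\zeta_0(x^R/(2d))^R$. Hence each of the three inputs is comparable to the $s$-th power of a nonnegative function with Lipschitz constant $\lesssim1$. Therefore $f_0$ satisfies \eqref{eq:flat} with a constant $\lesssim1$.

\medskip\noindent\emph{Step 3: the perturbations.}
Set $b=t/\lfloor\ell/h\rfloor$, so that $h\ell^{d-1}\le b\le2h\ell^{d-1}$. Fix $C^\infty$ functions $\varphi\ne0$ and $\varphi_0\ge0$, supported in $(0,1)$ and $(0,1/d)$ respectively, with $\int\varphi=0$ and $\int\varphi_0=1$. For $i=0,\dots,1/b-1$ choose $z_j\in Z_j$ with $[ib,(i+1)b]\subseteq z_1+\dots+z_d+[0,t]$, and set
\[
\psi_i(x)=\varphi\Big(\frac1b\sum_{j=1}^du_j(x^{(j)})-i\Big)\prod_{j=2}^d\varphi_0\Big(\frac{u_j(x^{(j)})-z_j}{t}\Big)\prod_{j=1}^d\frac{\ell\,u_j'(x^{(j)})}{t}.
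\]
The first factor makes the supports of the $\psi_i$ disjoint. On the support of $\psi_i$ we have $|u_j(x^{(j)})-z_j|\le t$ for all $j$, including $j=1$. So this support lies in $[-3,5]^d$, where $f_0=w$, and \eqref{eq:u} holds on it with $k=k^*$. Consequently the derivatives of $\psi_i$ of order $l\ge0$ are $\lesssim h^{-l}$ in absolute value. Substituting $y_j=u_j(x^{(j)})$ and using $(\ell/t)^dt^{d-1}=1$, we get
\begin{equation}\label{eq:psi}
(m_\#\psi_i)(y)=\frac1w\,\varphi\Big(\frac y{wb}-i\Big),\qquad\int\psi_i=0,\qquad\int|\psi_i|=b\,\|\varphi\|_1.
\end{equation}

For $\sigma\in\{-1,1\}^{1/b}$ and a small constant $\varepsilon>0$ define
\[
f_\sigma=f_0+\varepsilon h^s\sum_i\sigma_i\psi_i .
\]
Since $h^s\le w$, we have $f_0/2\le f_\sigma\le2f_0$. So $f_\sigma$ is nonnegative and satisfies \eqref{eq:flat} with a constant $\lesssim1$. The derivatives of $f_\sigma-f_0$ of order $l$ are $\lesssim h^{s-l}$, so $f_\sigma$ is $(s,c)$-smooth with $c\lesssim1$. By \eqref{eq:par} and $wb\ge h\ell^{\bar p-1}$ we have $h^s/w\le(wb)^r$. Hence the derivatives of $m_\#(f_\sigma-f_0)$ of order $l$ are $\lesssim(wb)^{r-l}$, and $m_\#f_\sigma$ is $(r,c)$-smooth with $c\lesssim1$. After normalization and rescaling, all $f_\sigma$ therefore belong to $\mathcal F(m)$ if $C$ is large.

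\medskip\noindent\emph{Step 4: Assouad's argument.}
Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. By \eqref{eq:psi} and \eqref{eq:par},
\[
\int\frac{(f_\sigma-f_{\sigma'})^2}{f_\sigma}\lesssim\frac{\varepsilon^2h^{2s}b}{w}\lesssim\varepsilon^2h^{2s+1}\ell^{2d-1-\bar p}\lesssim\frac{\varepsilon^2}n.
\]
For small $\varepsilon$, the two distributions of the sample thus have total variation distance at most $1/2$. By \eqref{eq:psi}, the two output densities have $L_1$ distance $\gtrsim\varepsilon h^sb$ on the interval $[wib,w(i+1)b)$. So for any estimate, the expected $L_1$ errors on this interval under $\sigma$ and $\sigma'$ have a sum $\gtrsim\varepsilon h^sb$. Averaging over $\sigma$ and summing over the $1/b$ disjoint intervals gives $R_n(m)\gtrsim\varepsilon h^s=\varepsilon\rho_n$.\hfill$\Box$

\subsection{Proof of Corollary \ref{c1}}

For the upper bounds apply Theorem~\ref{t2} with $\hat m_n=m$, $a=1$, $b=\rho_n^{1/r}$ and $N\ge\rho_n^{-2-1/r}$. For $p\ne d$ the lower bound is Theorem~\ref{t3}. For $p=d$ apply Theorem~\ref{t3} with a slightly larger value of $p$, and note that $D$ is continuous in $p$.\hfill$\Box$

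\subsection{Proof of Theorem \ref{t4}}

\begin{lemma}\label{l5}
Let $Z,Z_1,\dots,Z_k$ be independent and identically distributed, and let $\phi\in\cH$. Let $\hat\phi\in\cH$ depend on $Z_1,\dots,Z_k$ and agree with $\phi$ at these points. Then for all $u>0$
\[
\PROB\{Z\in B_n,\ |\hat\phi(Z)-\phi(Z)|>u\}\lesssim a_n^du^{-d^*/p}/k.
\]
\end{lemma}

\begin{proof}
We may assume $u\le2C$. Let $\phi_1,\dots,\phi_M$ be the centers of a cover of $\cH$ on $B_n$ with radius $u/2$ as in (A3$^*$), and let $A_j=\{x\in B_n:|\phi_j(x)-\phi(x)|>u/2\}$. Suppose that $\hat\phi$ lies in the $j$-th ball. Then $A_j$ contains $\{x\in B_n:|\hat\phi(x)-\phi(x)|>u\}$ but none of the $Z_i$. The probability that some $A_j$ with $\PROB\{Z\in A_j\}>v$ contains no $Z_i$ is at most $\min\{1,Me^{-kv}\}$. Integration over $v$ gives the bound $(1+\log M)/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Set $\delta=\alpha_nn^{-p/d^*}+L_n^{-p/d^*}$. Apply Lemma~\ref{l5} to $\hat m_{L_n}$ and, if $\alpha_n>0$, to $\hat m_n^\epsilon$. On $B_n$ the density $f$ is $\lesssim a_n^d$ times the uniform density. Therefore
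\[
\PROB\{X\in B_n,\ |\hat m_n(X)-Y|>u\}\lesssim a_n^{2d}\min\{1,(\delta/u)^{d^*/p}\},
\]
and hence
\[
\EXP\min\Big\{1,\frac{|\hat m_n(X)-Y|}b\Big\}\lesssim\PROB\{X\notin B_n\}+a_n^{2d}\int_0^1\min\Big\{1,\Big(\frac\delta{bv}\Big)^{d^*/p}\Big\}\,dv.
\]
Choose $b=\min\{1,(\rho_n+\tau_n)^{1/r}\}$. If $\rho_n+\tau_n>1$, the integral is at most $\rho_n+\tau_n$. Otherwise $(\delta/b)^\kappa\le\delta^\kappa\tau_n^{-\kappa/r}=\tau_n$. For $p\ne d^*$ the integral is then $\lesssim(\delta/b)^\kappa\le\tau_n$. For $p=d^*$ it is at most
\[
\int_0^1\min\{1,(\rho_n+\tau_n)/v\}\,dv\lesssim(\rho_n+\tau_n)\log n.
\]
Moreover $b\ge1/N$ and $(Nb)^{-1/2}\le\rho_n$. Since $m^*\in\cC^p(2C)$ and $\hat m_n$ is independent of $(X,X_1,\dots,X_n)$, Theorem~\ref{t2} with $m=m^*$ and $a=a_n$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{c2}}

Here $\kappa=d^*/p\le r$, so $\tau_n\lesssim n^{-r/(r+\kappa)}\le n^{-1/2}\le\rho_n$, and Theorem~\ref{t4} gives the upper bound. For the lower bound take $m^\epsilon=0$, and let $m_{sim,n}$ be the function of Theorem~\ref{t3} for the sample size $2n$. The outputs are then known functions of the inputs, so the maximal risk of every estimate is $\gtrsim\rho_{2n}\asymp\rho_n$.\hfill$\Box$

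\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.~K. (1987). Occam's razor. \emph{Inform. Process. Lett.} 24.
\item Bott, A., Felber, T. and Kohler, M. (2015). Estimation of a density in a simulation model. \emph{J. Nonparametr. Stat.} 27.
\item Devroye, L., Felber, T. and Kohler, M. (2013). Estimation of a density using real and artificial data. \emph{IEEE Trans. Inform. Theory} 59.
\item Ditkowski, A., Fibich, G. and Sagiv, A. (2020). Density estimation in uncertainty propagation problems using a surrogate model. \emph{SIAM/ASA J. Uncertain. Quantif.} 8. arXiv:1803.10991.
\item Frees, E.~W. (1994). Estimating densities of functions of observations. \emph{J. Amer. Statist. Assoc.} 89.
\item Gin\'e, E. and Mason, D.~M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. \emph{Ann. Statist.} 35.
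\item Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20.
\item Grinberg, E.~L. (1985). On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly} 92.
\item Kersting, S. and Kohler, M. (2020). On the density estimation problem for uncertainty propagation with unknown input distributions. arXiv:2012.10113.
\item Kohler, M. and Krzy\.zak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. \emph{Statist. Probab. Lett.} 83.
\item Kohler, M. and Krzy\.zak, A. (2021). Estimation of a density using an improved surrogate model. \emph{Electron. J. Stat.} 15.
\item Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.
\item Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
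\item Ray, K. and Schmidt-Hieber, J. (2016). Minimax theory for a class of non-linear statistical inverse problems. \emph{Inverse Problems} 32. arXiv:1512.00218.
\item Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1.
\item Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264.
\item Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer.
\end{list}

\end{document}
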